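# Reading and rewriting every synapse of a linear spiking network with balanced STDP through a single neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional brain-computer interface (BBCI) can strengthen the pathway between two cortical sites. How much of a recurrent circuit can such a device control, and how much must it know beforehand? We study these questions in a stochastic network of excitatory linear Poisson neurons with slow spike-timing-dependent plasticity (STDP). We assume an additive rule with positive hard bounds and a window of zero integral, and transmission delays in general position. Every neuron must lie within a fixed number of synapses of one implanted neuron, in both directions.

We prove that a device that stimulates and records only this neuron can reconstruct the wiring diagram, measure every weight, and then set all weights to arbitrary values within their bounds. It needs no prior knowledge of the graph, the delays or the weights. For dense random networks with random delays and a suitable learning rate, the stimulation rate, timing precision and duration are polynomial in the number of neurons, although far beyond physiological values. We also show why the zero integral matters. Without it, there are networks with a synapse whose mean drift has the same sign under every stationary protocol.

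## I. Introduction

Cortical connections change with the relative timing of the spikes that cross them, and an implant can exploit this. Jackson, Mavoori and Fetz [1] used the spikes of one motor cortical neuron to trigger stimuli at a second site, and obtained a reorganization that lasted for days. Lajoie, Krouchev, Kalaska, Fairhall and Fetz [2] explained this experiment with a recurrent network of linear Poisson neurons, in which each synapse has its own axonal and dendritic delay. They found that conditioning also alters synapses it does not target, and they proposed using their model to find protocols that produce a desired connectivity. Rao [3] likewise lists goal-directed plasticity as an open problem for neural interfaces.

Three obstacles stand in the way. An implant has few channels, while $N$ neurons have of order $N^2$ synapses. Recurrence spreads each stimulus over the whole circuit. Finally, the device does not know the circuit it is meant to change.

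Earlier work has simulated conditioning protocols [4], predicted how multichannel stimulation reshapes connections between populations [5], and computed stimuli that drive rate networks toward a task [6]. The mechanism closest to ours is delay selection. STDP favors connections with particular delays [7–9], and Kerr et al. [10] showed that oscillatory input does this in recurrent Poisson networks. To our knowledge, none of these studies proves that a prescribed weight matrix can be reached in an unknown network, or bounds the cost of reaching it.

We use several established ideas:

- the separation of spiking and synaptic timescales [11, 12], made rigorous for other models in [13];
- the expansion of synaptic drift over pairs of paths, often studied with balanced windows [14, 15];
- the detection of singularities by pulses with vanishing moments [16];
- the principle that incommensurate edge lengths let one "hear" a graph [17].

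Under the assumptions stated in *Results*, which include an additive rule with zero integral, we obtain two findings:

1. The interval between two pulses delivered to one neuron can select a single synapse anywhere in the network. Their relative polarity decides whether it is potentiated or depressed.
2. By recording from the same neuron, a device can discover these intervals, reconstruct the network, and install any weight matrix. This holds for the stochastic spiking process, with polynomial resources at fixed network radius.

We then turn to windows with nonzero integral:

3. At the end of a long chain with strong background activity, no stationary protocol, open- or closed-loop, can reverse the sign of the mean synaptic drift.

## II. Results

We use the spiking model of [2]. There are $N\ge2$ neurons and a set $E$ of directed synapses, with no autapses. A synapse $e=(j\to i)$ has weight $J_e=J_{ij}$, axonal delay $a_e=a_{ij}$ and dendritic delay $d_e$. The spike train $S_i$ of neuron $i$ has intensity

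$$
\lambda_i(t)=\nu_i(t)+\mathbf 1_{i=o}\,u(t)+\sum_j J_{ij}(t^-)\int \epsilon(t-s-a_{ij})\,S_j(ds),
\qquad \epsilon(t)=\tau^{-1}e^{-t/\tau}\mathbf 1_{t>0}. \tag{1}
$$

The device is implanted at neuron $o$. A *protocol* chooses the stimulation rate $u(t)\ge0$ from the past spikes of $o$ alone.

The accumulated STDP increments at $e=(j\to i)$ are

$$
Y_e(t)=\eta\sum W\big((t_j+a_e)-(t_i+d_e)\big). \tag{2}
$$

The sum runs over spikes $t_j$ of $j$ and $t_i$ of $i$ with $\max(t_j+a_e,t_i+d_e)\le t$. Each jump of $Y_e$ is added to $J_e$, and the result is clipped to $[J_-,J_+]$.

Our assumptions are as follows.

**(i) Stability.** We have $0<J_-<J_+$, and $J_+$ times the largest in-degree is at most $\rho<1$. All delays lie in $(0,\bar d\,]$. The background rates are arbitrary predictable processes with values in $[0,\bar\nu]$.

**(ii) Balanced window.** On each half-line, $W$ is a finite linear combination of functions $t^ne^{-|t|/\tau'}$, with integers $n\ge0$ and $\tau'>0$. Moreover, $\int|W|>0$ and $\int W=0$.

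**(iii) Bounded radius.** Every neuron can be reached from $o$, and can reach $o$, in at most $D$ synapses. We put $M=2D+1$.

**(iv) Separated delays.** Every nontrivial integer combination of the $2|E|$ delays, with absolute coefficients summing to at most $2M+4$, has absolute value at least $1/Z$.

We call $D,\tau,W,\rho,\bar d,\bar\nu$ the *model constants*. The number $Z$ measures the size of the problem. Assumption (ii) covers balanced exponential windows. It also covers the windows of [2] with weight exponent $\gamma=0$ and $A^+\tau^+=A^-\tau^-$.

### A. Reading and rewriting an unknown network

**Theorem 1.** *There is a constant $C_0$, depending only on the model constants, with the following property. Let $Z\ge2$, $K=Z^{C_0}$ and $0<\eta\le K^{-4}$. Suppose that $J_-$ and $J_+-J_-$ are at least $1/Z$.*

*There is a protocol, depending only on the model constants and on $Z,\eta,J_\pm$, that stimulates at rate at most $2K\log(1/\eta)$ for a time at most $1/\eta$. On every network with $N\le Z$ satisfying (i)–(iv), and from every initial state $J(0)\in[J_-,J_+]^E$, it does both of the following with probability at least $1-\eta$.*

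*(a) It outputs the directed graph of the network, up to relabeling the neurons other than $o$, together with every initial weight to within $1/Z$.*

*(b) Given any target $J^*\in[J_-,J_+]^E$, which may be chosen after (a), it brings every weight to within $1/Z$ of its target. The weights are set one at a time, and while one is being set no other moves by more than $1/Z$.*

Phase (a) moves the weights. Taking its output as the target restores them.

The theorem applies to random networks of the kind simulated in [2].

**Corollary.** *Let each synapse be present independently with fixed probability $p>0$, and let the delays be independent and uniform on fixed intervals in $(0,\infty)$. Assume (ii) and bounded background rates, and take $J_+=\rho/N$ and $N^{-2}\le J_-\le J_+/2$. With probability $1-O(1/N)$, Theorem 1 applies with $D=2$ and $Z=N^{29}$. For $\eta=K^{-4}$, the stimulation rate and duration are polynomial in $N$.*

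*Proof.* Assumption (iii) fails for $D=2$ with probability at most $2N(1-p^2)^{N-2}$. There are at most $(4N^2+1)^{14}$ combinations in (iv). Each has a bounded density, and so lies in $(-1/Z,1/Z)$ with probability $O(1/Z)$. ∎

Plasticity is used in the reading as well as the writing. In a static network, the mean response evoked at $o$ is unchanged by any rescaling $J_{ij}\mapsto c_iJ_{ij}/c_j$, so it cannot determine the weights.

In summary, *under (i)–(iv), access to one neuron gives read and write access to every synapse.*

### B. A pulse interval addresses a single synapse

Consider a stimulus $u=U(1+v)$, where $v$ is continuous, has mean zero, satisfies $|v|\le1$, and has period $P=(2M+4)\bar d$. For fixed weights, the evoked rates in units of $U$ are the periodic solution of

$$
x_i=\mathbf 1_{i=o}(1+v)+\sum_jJ_{ij}\,\epsilon(\cdot-a_{ij})*x_j. \tag{3}
$$

Write $\langle\cdot\rangle$ for the average over a period. The evoked drift at $e=(j\to i)$ is

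$$
F^v_e(J)=\int W(s+a_e-d_e)\,\langle x_i(\cdot)\,x_j(\cdot+s)\rangle\,ds. \tag{4}
$$

For a directed walk $\pi$, let $|\pi|$ be its length, $a(\pi)$ its total axonal delay and $J^\pi$ the product of its weights. A *pair* for $e$ consists of a walk $\pi$ from $o$ to $i$ and a walk $\pi'$ from $o$ to $j$. Empty walks are allowed. The *order* of the pair is $|\pi|+|\pi'|\ge1$, and its *lag* is

$$
\Lambda=a(\pi)+d_e-a(\pi')-a_e .
$$

Group the pairs of order at most $M$ by their lag, viewed as a formal combination of the delays. We call each group $k$ an *address*. It belongs to a single synapse $e(k)$, the one whose dendritic delay appears in its lag $\Lambda_k$. By (iii), every synapse has an address.

Dendritic delays enter with a positive sign, so no lag is formally zero or the negative of another. By (iv), the numbers $|\Lambda_k|$ are therefore at least $1/Z$ from zero and from each other.

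Let $n_k$ be the least order in the group $k$. Its *speed polynomial* is

$$
Q_k(J)=\sum_{(\pi,\pi')\in k\text{ of order }n_k}J^\pi J^{\pi'} .
$$

For example, if $\pi$ is $\pi'$ followed by $e$, the lag is $d_e$. The spikes evoked in $i$ by a first pulse then travel back to the synapse just as a second pulse, sent $d_e$ later, arrives from the presynaptic side.

Similarly, group the closed walks at $o$ of lengths $1,\dots,M$ by their monomial. We call each group $c$ an *echo*. The echo times $a(c)$ are also at least $1/Z$ from zero and from each other.

We now choose the pulses. The transform $w(z)=\int W(t)e^{zt}dt$ extends to a real rational function with no poles on the imaginary axis. At infinity it is asymptotic to a nonzero multiple of $z^{-\mu}$, for some integer $\mu\ge1$. Put $m=M+\mu$. Fix a nonzero smooth real function $\phi$ supported in $(-\frac12,\frac12)$, with $|\phi^{(m)}|\le\frac12$. For $0<\sigma<1/(4Z)$, define

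$$
\alpha(t)=\sum_{l\in\mathbb Z}\phi^{(m)}\Big(\frac{t-lP}{\sigma}\Big),
\qquad \bar\ell=(M+2)\bar d .
$$

**Proposition 2.** *Assume (i)–(iv). The following estimates are uniform in $J\in[J_-,J_+]^E$. The implied constants depend only on the model constants, and the functions $\psi_k,\psi_c$ belong to a fixed finite list of nonzero smooth functions supported in $(-1,1)$.*

*(a) Let $v=\alpha+s\,\alpha(\cdot-\ell)$, with polarity $s=\pm1$ and $0\le\ell\le\bar\ell$. If $\big|\ell-|\Lambda_k|\big|<\sigma$ for an address $k$, then for every synapse $e$,*

$$
F_e^v(J)=\sigma^{1+\mu+n_k}\Big[s\,\psi_k\Big(\frac{\ell-|\Lambda_k|}{\sigma}\Big)Q_k(J)\,\mathbf 1_{e=e(k)}+O(\sigma)\Big].
$$

*If there is no such address, then $F^v_e=O(\sigma^{2+\mu+M})$.*

*(b) Let $v=\alpha$ and $y(t)=\langle\alpha(\cdot-t)\,x_o\rangle$, with $1/(2Z)\le t\le\bar\ell$. If $|t-a(c)|<\sigma$ for an echo $c$, then*

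$$
y(t)=\sigma^{1+|c|}\Big[\psi_c\Big(\frac{t-a(c)}{\sigma}\Big)J^c+O(\sigma)\Big].
$$

*If there is no such echo, then $y(t)=O(\sigma^{2+M})$.*

Thus *narrow pulses make collateral plasticity arbitrarily small relative to the targeted change, whatever the current weights are.*

### C. Unbalanced windows limit the reach of a BBCI

Now allow $\int W\ne0$. Suppose the network contains a chain $0\to1\to\dots\to L+1$, with weights in $(0,\rho]$ and delays at most $\bar d$. Each of the neurons $1,\dots,L+1$ is unstimulated, has constant background rate $\nu\ge1$, and receives only its chain synapse. The device may stimulate all other neurons and record from every neuron.

As in [2], freeze the weights. Define the *mean drift* of a synapse as the expected increment of $Y_e/\eta$ per unit time.

**Theorem 3.** *Let $L\ge2$, and let $J$ be the weight of $L\to L+1$. There is a constant $C$, depending only on $\tau,\rho,\bar d$ and on bounds for $\int(1+t^2)|W|$ and $\int W^2$, with the following property. If*

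$$
\Big|\int W\Big|>C\Big(\frac1L+\frac1{J\sqrt\nu}\Big),
$$

*then the mean drift of this synapse has the sign of $\int W$ under every protocol for which the spike trains are jointly stationary with finite second moments.*

There is no bound on the strength of stimulation. Because the weights are frozen, the theorem also applies to the multiplicative rule of [2]. With the parameters used there, $\int W(t,J)\,dt$ vanishes only at

$$
J^0=\frac{J_{max}}{1+(4/3)^{10}}\approx0.053\,J_{max}.
$$

On any range $J\ge J_->0$, all equilibrium values of this synapse therefore approach $J^0$ as $L$ and $\nu$ grow, uniformly over stationary protocols.

Thus *with an unbalanced window, a distant synapse can remain pinned even when a device has unlimited stimulation strength and complete recordings.*

## III. Discussion

### A. Summary

Under balanced STDP, heterogeneous delays give each synapse its own pulse intervals, while recurrent loops report weight changes back to the implanted neuron. Together these effects overcome all three obstacles named in the introduction. In this setting, goal-directed conditioning reduces to choosing a weight matrix, which can be computed offline from the reconstructed graph.

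### B. Model limitations and future steps

Theorem 1 establishes what is possible in the model and is not a practical protocol. Its exponents are large and grow with $D$. It uses firing rates that do not saturate and delays that do not jitter. There is no inhibition, and we make no claim about how long the installed weights persist after stimulation ends.

Exact balance and exact additivity are not required, since the proof tolerates a polynomially small, weight-dependent perturbation of the window (see *Methods*). It does not cover the parameter values used in [2], for which Theorem 3 gives an obstruction. That obstruction concerns stationary protocols and long chains. The reachable set for unbalanced rules in shallow networks is not determined here, nor is the reachable set for saturating neurons.

## IV. Methods

### A. Model

Except in the proof of Theorem 3, there are no spikes before time $0$. Since the delays are positive, the process can be constructed by thinning on successive short intervals, and it does not explode. Constants $C,c>0$ and implied constants depend only on the model constants.

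Clipping is the two-sided Skorokhod reflection map applied to $J_e(0)+Y_e$. This map is Lipschitz in the supremum norm on càdlàg paths, with an absolute constant [18]. Consequently, if $Y_e$ stays within $r$ of some path during an interval, then $J_e$ stays within $O(r)$ of the reflection of that path. For a monotone path, reflection is simply truncation.

The rows of $J$ sum to at most $\rho$, so

$$
\sum_{\pi:\,o\to i}J^\pi\le(1-\rho)^{-1}. \tag{5}
$$

For the same reason, (3) is a contraction. Its solution satisfies $0\le x_i\le2/(1-\rho)$. Both $x$ and $F^v$ are $CN$-Lipschitz functions of $J$ in the supremum norm.

### B. Theory

#### 1. Separation of timescales

Put $\kappa=\eta U^2$, and call $\kappa t$ the *slow time*. The following estimate is pathwise, so it applies to stimuli that are chosen adaptively.

**Lemma 4.** *Let $0<\zeta<1\le\Theta$. There is a duration $T\le C\Theta/\zeta$ with the following property. Suppose that*

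$$
K\ge CN(\Theta/\zeta)^2,\qquad \eta\le K^{-4},\qquad U=K\log(1/\eta),\qquad 0\le u\le2U .
$$

*With probability at least $1-\eta$, the following hold on every interval $I=[t_0,t_1]\subset[0,1/\eta]$ on which $u=U(1+v)$, for any $v$ as in (3).*

*(a) If $\kappa|I|\le\Theta$, then for all $e$ and all $t\in I$,*

$$
\Big|Y_e(t)-Y_e(t_0)-\kappa\int_{t_0}^tF_e^v(J(s))\,ds\Big|\le\zeta .
$$

*(b) If $|I|=T$, then each $Y_e$ has total variation at most $\zeta$ on $I$. Moreover, for every $P$-periodic $f$ with $|f|,|f'|\le1$,*

$$
\Big|\frac1{UT}\int_If\,dS_o-\langle f\,x_o\rangle\Big|\le\zeta,
$$

*where $x$ is computed with the weights $J(t_0)$.*

*Proof.* The hypotheses imply $\kappa\le1/K$. Put

$$
z_i=\lambda_i/U,\qquad \xi_i(dt)=S_i(dt)/U-z_i\,dt,\qquad z^*=4/(1-\rho).
$$

*Concentration.* The martingale $\int\mathbf 1_{z_i\le z^*}\,d\xi_i$ has jumps at most $1/U$ and predictable variation at most $z^*/U$ per unit time. A martingale starting at zero, with jumps at most $b$ and predictable variation at most $V$, leaves $[-\beta,\beta]$ with probability at most $2\exp(-\beta^2/(2V+2b\beta))$ [19].

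Fix a small $\beta>0$. By a union bound, all $N$ martingales oscillate by at most $2\beta$ on each interval $[l,l+1]$ up to time $1/\eta$, except with probability $4N\eta^{-1}e^{-cU\beta^2}$. This is at most $\eta$ if $cK\beta^2\ge3$. From now on we work outside the exceptional event.

*Bounds on activity.* Suppose all $z_i\le z^*$ up to time $t$. Integration by parts on unit intervals gives $|\epsilon*\xi_j|\le C\beta$ up to that time. By (1), up to time $t+\min_ea_e$ we then have

$$
z_i\le\bar\nu/U+2+\rho(z^*+C\beta)\le z^* .
$$

By induction, $z_i\le z^*$ throughout, and the oscillation bound holds for $\xi_i$ itself. Each measure $S_i/U$ thus has mass at most $C$ per unit interval. Since $W$ decays exponentially, each $Y_e$ has variation at most $C\kappa$ per unit interval.

*Comparison with the periodic solution.* Consider a block $B=[t',t'+T]\subset I$, with $T\ge1$. Compute $x$ with the weights $J(t')$, and put $\beta'=\beta+U^{-1}+N\kappa T$. Subtracting (3) from (1), after dividing (1) by $U$, gives on $B$

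$$
|z_i-x_i|\le C\beta'+\sum_jJ_{ij}(t')\,\epsilon(\cdot-a_{ij})*|z_j-x_j| .
$$

Choose $c>0$ below the decay rate of $W$, and so small that $\rho e^{c\bar d}\int\epsilon(s)e^{cs}ds\le1$. Then

$$
|z_i-x_i|(t)\le C\big(\beta'+e^{-c(t-t')}\big)\qquad(t\le t'+T). \tag{6}
$$

Indeed, this holds for $t\le t'$, and the preceding inequality propagates it in steps of length $\min_ea_e$.

*The STDP sum.* The increment of $Y_e/\kappa$ over $B$ equals

$$
U^{-2}\iint_{B^2}W(s-t+a_e-d_e)\,S_j(ds)\,S_i(dt)+O(1).
$$

The error comes from pairs that straddle $t'$ or have a spike within $\bar d$ of an endpoint.

Replace $S_j/U$ by $x_j\,ds$. By (6) and integration by parts against $\xi_j$, the inner integral changes by at most $C(\beta'+e^{-c(t-t')})$. The double integral therefore changes by $O(\beta'T+1)$. Replace $S_i/U$ in the same way. Periodicity now shows that the increment is

$$
TF_e^v(J(t'))+O(\beta'T+1).
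$$

Sum over blocks, using the Lipschitz bound on $F^v$ and the variation bound for the last incomplete block. The error in (a) is at most $C\Theta(\beta'+1/T)+C\kappa T$. In (b), the variation is at most $C\kappa T$. By (6) and integration by parts, the measurement error is at most $C(\beta'+1/T)$.

Take $T=1/\beta$ to be a large constant times $\Theta/\zeta$. The lower bound on $K$, with a sufficiently large constant, then makes all these errors at most $\zeta$ and ensures $cK\beta^2\ge3$. ∎

*Remark.* Suppose the window is perturbed by a weight-dependent term bounded by $K^{-1}e^{-|t|/\tau'}$, with $\tau'$ fixed. This adds at most $C\Theta/K$ to the error in (a). Lemma 4, and hence Theorem 1, remain valid.

#### 2. Cross-correlations under paired pulses

*Proof of Proposition 2.* Put $\omega_h=2\pi h/P$ for $h\in\mathbb Z$. The Fourier coefficients of $\alpha$ are

$$
\alpha_h=P^{-1}\sigma\,(i\sigma\omega_h)^m\,\hat\phi(\sigma\omega_h).
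$$

For a function $H$ on the imaginary axis, define

$$
G_H(t)=\sum_h|\alpha_h|^2H(i\omega_h)e^{i\omega_ht}.
$$

For each fixed $n\ge0$, we have $\sum_h|\sigma\omega_h|^n|\hat\phi(\sigma\omega_h)|^2\le C/\sigma$. Hence, for $0\le r\le2m$,

$$
|H(i\omega)|\le C(1+|\omega|)^{-r}\quad\Longrightarrow\quad G_H=O(\sigma^{1+r}). \tag{7}
$$

Now let $H$ be a fixed real rational function without imaginary poles, asymptotic to a nonzero multiple of $z^{-r}$, where $0\le r\le2m$. Polynomial division writes $z^{2m}H(z)$ as a real polynomial $q(z)$ of degree $2m-r$, plus a remainder that is bounded on the imaginary axis. The remainder contributes $O(\sigma^{2m+1})$ to $G_H$.

Let $\Phi$ be the autocorrelation of $\phi$, which is supported in $(-1,1)$. By Poisson summation, the polynomial contributes

$$
(-1)^mP^{-1}\sigma^{2m+1}\,q(\partial_t)\sum_l\Phi\big((t-lP)/\sigma\big).
$$

For $|t|\le P-\sigma$, it follows that

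$$
G_H(t)=\sigma^{1+r}\big[\psi_H(t/\sigma)+O(\sigma)\big]\mathbf 1_{|t|<\sigma}+O(\sigma^{2m+1}). \tag{8}
$$

Here $\psi_H$ is a nonzero multiple of $\Phi^{(2m-r)}$, so it does not vanish identically.

Put $g(z)=(1+\tau z)^{-1}$. Iterating (3) shows that the transfer function from the stimulus to $x_i$ is

$$
\sum_{\pi:\,o\to i}J^\pi g(i\omega)^{|\pi|}e^{-i\omega a(\pi)} .
$$

Insert this into (4). The constant part of the stimulus contributes a multiple of $w(0)=\int W=0$. This is the only use of balance. What remains is

$$
F_e^v=\sum_{(\pi,\pi')}J^\pi J^{\pi'}\big[2G_H(\Lambda)+sG_H(\Lambda-\ell)+sG_H(\Lambda+\ell)\big],
$$

where $H(z)=w(z)g(-z)^{|\pi|}g(z)^{|\pi'|}$. By (5), the coefficients $J^\pi J^{\pi'}$ sum to at most $(1-\rho)^{-2}$.

Since $|g|\le1$ on the imaginary axis, (7) applies uniformly to pairs of order greater than $M$, with $r=\mu+M+1$. Together they contribute $O(\sigma^{2+\mu+M})$.

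The other pairs involve only finitely many functions $H$, and satisfy $|\Lambda|+\ell\le P-\sigma$. We may therefore use (8), whose remainders again total $O(\sigma^{2+\mu+M})$. By separation, a leading term occurs only when $\big|\ell-|\Lambda|\big|<\sigma$, which selects at most one address.

Within an address, $|\pi|-|\pi'|$ is constant, because it is one more than the sum of the axonal coefficients of the lag. All pairs of least order thus have the same $H$. Their sum is the main term in (a), and higher orders contribute to its error term.

For (b), the same expansion gives

$$
y(t)=\sum_{\pi:\,o\to o}J^\pi G_{g^{|\pi|}}(t-a(\pi)).
$$

Apply (7) to walks longer than $M$ and (8) to the others. The empty walk has no leading term, since $t>\sigma$. The number of walks in an echo lies between $1$ and $M!$, and we absorb it into $\psi_c$. ∎

#### 3. The closed-loop protocol

We now prove Theorem 1. Replacing $Z$ by a fixed power, we may assume that it exceeds any given constant. Set

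$$
\sigma=Z^{-A},\qquad \chi=\sigma^{M+\mu+2},\qquad \sigma_1=\chi Z^{-M-1},\qquad
\zeta=\sigma_1^{M+4},\qquad \Theta=1/\chi,\qquad R=Z^{M+2}.
$$

Pulses of width $\sigma$ will change the weights, and pulses of width $\sigma_1$ will measure them.

Call a quantity *negligible* if it is at most $Z^C\sigma$ in absolute value, with $C$ independent of $A$. A sum of $Z^C$ negligible quantities is negligible. We choose the constant $A$ last, so large that $\sigma^{1/2}$ and all negligible errors lie below each of the finitely many thresholds of the form $Z^{-C}$ used below.

The protocol halts at time $1/\eta$ in any case. We work on the event of Lemma 4, so the rest of the argument is deterministic. Fix $c_1>0$ such that every function $\psi$ in Proposition 2 satisfies $|\psi|\ge c_1$ on some closed interval of length $c_1$.

**Step 1: locating the echoes.** Apply the pulse train $\alpha$ of width $\sigma_1$ for time $T$. By Lemma 4(b), the spikes of $o$ determine every $y(t)$ to within $C\zeta/\sigma_1\le\sigma_1^{M+2}$.

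Evaluate $y$ on a grid of spacing $c_1\sigma_1$ in $[1/(2Z),\bar\ell]$. Retain the points at which the measured $|y|$ exceeds $\sigma_1^{M+3/2}$. By Proposition 2(b), each retained point is within $\sigma_1$ of an echo time. Since $J^c\ge Z^{-M}$, each echo produces a retained point. The points therefore form well-separated clusters, one for each echo.

In each cluster, keep the point with the largest measured $|y|$. There $|\psi_c|\ge c_1/2$. At this point, any later repetition of the measurement gives

$$
\log|y|=\text{const}_c+\log J^c+O(\chi), \tag{9}
$$

where the constant does not depend on $J$. We call such a measurement of all the echoes a *reading*. A reading changes each $Y_e$ by at most $\zeta$.

Given two readings, their *response* $\Delta$ is the signed change in (9) of largest absolute value. Let $b_e$ be the largest exponent of $J_e$ in any echo. By (iii), $1\le b_e\le M$. Suppose that between the readings $\log J_e$ changes by $x$, and every other log-weight changes by at most $r$. Since all exponents are nonnegative,

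$$
\Delta=b_ex+O(r+\chi). \tag{10}
$$

**Step 2: locating the addresses.** Take a grid of spacing $c_1\sigma$ in $[0,\bar\ell]$. For each grid point $\ell$, apply the paired pulses of width $\sigma$ with polarity $-1$ for one unit of slow time, and take a reading. Then apply polarity $+1$ for one unit and take another reading. Let $\Delta(\ell)$ be their response.

There are $O(1/\sigma)$ tests, and each moves the weights by $O(\sigma^{2+\mu})$. Thus $J=J(0)+O(\sigma^2)$ throughout the scan, and $Q_k(J)=Q_k(J(0))+O(\sigma)$.

Suppose $\ell$ is within $\sigma$ of $|\Lambda_k|$, and put $e=e(k)$. Write $\psi_k$ for its value at $(\ell-|\Lambda_k|)/\sigma$. By Lemma 4(a) and Proposition 2(a), $Y_e$ follows a path that moves linearly by $-X$ and then by $X$, where

$$
X=\sigma^{1+\mu+n_k}\psi_k\,Q_k(J(0)).
$$

The error, and the movement at every other synapse, are $O(\sigma^{2+\mu+n_k})$.

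The first leg of this path may be clipped. The second is not, because $|X|<J_+-J_-$. Hence (10) gives

$$
\Delta(\ell)=\sigma^{1+\mu+n_k}\big[\psi_kB_k+O(Z^2\sigma)\big],
\qquad B_k=\frac{b_eQ_k(J(0))}{J_e(0)}\in[Z^{-M},CZ]. \tag{11}
$$

If $\ell$ is near no address, then $\Delta(\ell)=O(Z\chi)$.

Retain the points with $|\Delta(\ell)|>\chi\sigma^{-1/2}$. As in Step 1, they form exactly one cluster for each address. Let $\ell_k$ maximize $|\Delta|$ in its cluster, and put $\Delta_k=\Delta(\ell_k)$. Again $|\psi_k|\ge c_1/2$ at this point.

To *run address $k$ up or down for duration $\theta$*, apply the interval $\ell_k$ with polarity $\pm\operatorname{sgn}\Delta_k$ for slow time $\theta/|\Delta_k|$. By (11) and Proposition 2(a), the drift at synapse $f$ per unit of $\theta$ is

$$
\pm V_k(J)\,\mathbf 1_{f=e(k)}+O(R\sigma),\qquad R^{-1}\le V_k\le R. \tag{12}
$$

Here $V_k$ is $Q_k$ times a constant between $1/(2B_k)$ and $2/B_k$. In particular, this constant is at least $1/R$. There are at most $CN^M$ addresses.

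**Step 3: measuring and setting one weight.** Given an address $k$, with $e=e(k)$, and a value $J'\in[J_-,J_+]$, do the following.

1. Run $k$ up for duration $R$ between two readings. By (12), this takes $J_e$ to its ceiling. The response is $b_e\log(J_+/J_e^{\rm old})$.
2. Run $k$ down for duration $R$ and take a reading. This takes $J_e$ to its floor. The response is $-b_e\log(J_+/J_-)$.
3. Run $k$ up in bursts of duration $\sigma$, with a reading after each. Stop when the response relative to the floor reading reaches $b_e\log(J'/J_-)$, or when the total duration reaches $R$.

The assertions in items 1 and 2 hold up to negligible errors. Indeed, the errors in (12) accumulate to $O(R^2\sigma)$, and those from Lemma 4 to $O(R\zeta/\sigma)$. The Lipschitz property of clipping transfers these bounds to the weights. The same bounds show that every other weight moves negligibly throughout the procedure.

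Since $\log(J_+/J_-)\ge1/Z$, item 2 determines the integer $b_e$. Item 1 then determines $J_e^{\rm old}$ up to negligible error.

Each burst in item 3 changes $J_e$ negligibly. If the threshold is reached, (10) therefore shows that $J_e-J'$ is negligible. If it is not reached, then up to negligible errors $J_+=J_e\le J'\le J_+$, with the same conclusion.

We can thus set the weight of any address. We can also measure and restore it, by choosing $J'$ to be the estimate of $J_e^{\rm old}$, clipped to $[J_-,J_+]$.

**Step 4: listing the synapses.** Measure and restore the weight of every address in turn. This gives all initial weights up to negligible error.

Next, for each pair of addresses $k,k'$, set the weight of $k$ to $J_-$, set that of $k'$ to $J_+$, and measure that of $k$. The result is close to $J_+$ if $e(k)=e(k')$, and close to $J_-$ otherwise. The device now has a list of all synapses, with their addresses and initial weights.

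**Step 5: learning the speed polynomials.** Let $J^\circ$ be a configuration in the middle half of the box $[J_-,J_+]^E$. Set all weights to $J^\circ$, and run $k$ up for duration $\sigma$ between two readings. The function $V_k$ is $Z^C$-Lipschitz, and $\chi\le\sigma^2$. By (10) and (12), with $e=e(k)$,

$$
\frac{J^\circ_e\,\Delta}{b_e\,\sigma}-V_k(J^\circ)
$$

is negligible. The device can therefore evaluate $V_k$ at $J^\circ$.

Put $h=(J_+-J_-)/(4M)$. Use at most $(N^2+1)^M$ evaluations to compute all mixed forward differences of $V_k$ at the center of the box, with step $h$ and total order at most $M$.

The polynomial $Q_k$ is homogeneous of degree $n_k$ and has nonnegative integer coefficients. Differences of order greater than $n_k$ vanish. A difference of order $n_k$ is zero if the corresponding monomial is absent, and is at least $h^M/R$ if it is present. Consequently, among the measured differences exceeding $h^M/(2R)$, those of highest order identify exactly the monomials of $Q_k$.

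#### 4. Recovering the wiring diagram

For each synapse $e$, the device now knows the set $\mathcal M_e$ of monomials that occur in the speed polynomials of its addresses. We show that these sets determine the graph.

For a neuron $j$, let $D_j$ be its distance from $o$, and put

$$
\mathcal P_j=\{J^\pi:\ \pi\text{ is a shortest path from }o\text{ to }j\}.
$$

In particular, $\mathcal P_o=\{1\}$. Define the *boundary* of a monomial as the formal sum of "postsynaptic neuron minus presynaptic neuron" over its factors. Each element of $\mathcal P_j$ has boundary $j-o$, so these sets are pairwise disjoint.

*Presynaptic neurons.* Let $e=(j\to i)$. Consider the monomials in $\mathcal M_e$ of the form $J_e\,\mathsf m^2$. We claim that those of least degree are exactly the ones with $\mathsf m\in\mathcal P_j$.

The address with lag $d_e$ consists of pairs with $J^\pi=J_eJ^{\pi'}$. Its least order is $2D_j+1\le M$. Its speed polynomial therefore contains $J_e\,\mathsf m^2$ for every $\mathsf m\in\mathcal P_j$.

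Conversely, suppose $J^\pi J^{\pi'}=J_e\,\mathsf m^2$. One of the two walks uses $e$. Before its first use of $e$, it goes from $o$ to $j$ along synapses that must all occur in $\mathsf m$. Thus $\deg\mathsf m\ge D_j$, with equality only if $\mathsf m\in\mathcal P_j$. This proves the claim.

Every neuron has an outgoing synapse, by (iii). The device therefore obtains all the sets $\mathcal P_j$, and it can use them as names for the neurons. It now knows the presynaptic neuron of every synapse.

*Postsynaptic neurons.* Choose a monomial of least degree in $\mathcal M_e$. Its degree is $D_i+D_j$, and it is a product of an element of $\mathcal P_i$ and an element of $\mathcal P_j$. Suppose it is also a product of elements of $\mathcal P_{i'}$ and $\mathcal P_j$. Comparing boundaries gives $i'+j-2o=i+j-2o$, so $i'=i$. Searching for this factorization therefore identifies the postsynaptic neuron. This proves Theorem 1(a).

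*Writing the target.* Apply Step 3 once to each synapse, with $J'=J_e^*$. All errors and all movements of other weights are negligible. This proves Theorem 1(b).

*Resources.* The protocol invokes Step 3 at most $Z^C$ times, with $C$ independent of $A$. It thus makes at most $Z^C/\sigma$ runs and readings. Each run takes slow time at most $R\sigma^{1/2}/\chi\le\Theta$, as Lemma 4 requires. Since $\kappa\ge\eta K^2$ and $\eta K^2\le1$, the total duration is at most

$$
\frac{Z^C}{\sigma}\Big(\frac\Theta\kappa+T\Big)\le\frac{Z^C(\Theta+T)}{\sigma K^2}\cdot\frac1\eta .
$$

Once $A$ is fixed, each of $1/\sigma$, $1/\sigma_1$, $1/\zeta$, $\Theta$ and $T$ is bounded by a fixed power of $Z$. In particular, the pulse widths and grid spacings are inverse polynomials. For large enough $C_0$, the choice $K=Z^{C_0}$ satisfies Lemma 4 and makes the duration at most $1/\eta$. This completes the proof of Theorem 1. ∎

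#### 5. Mean drift for unbalanced windows

*Proof of Theorem 3.* Let $J_k$ be the weight of $k-1\to k$. For $1\le k\le L+1$, write $S_k(dt)=\lambda_k\,dt+\xi_k(dt)$, where the $\xi_k$ are orthogonal martingale measures. Let $\|\cdot\|$ denote the root mean square at a fixed time.

Iterating (1) along the chain gives $\lambda_L=x+y$. The first term is $x=\epsilon^{*L}*\mathcal S$, where $\mathcal S$ is a nonnegative stationary random measure: a constant density of at least $\nu$, plus a delayed multiple of $S_0$. The second term $y$ is the sum over $1\le k<L$ of delayed copies of

$$
J_{k+1}\cdots J_L\;\epsilon^{*(L-k)}*\xi_k .
$$

Put $B=\|x\|\ge\nu\ge1$.

*Spiking noise.* We have $J_{k+1}\cdots J_L\,\mathbb E\lambda_k\le\mathbb E\lambda_L\le B$. By the martingale isometry, the $k$th term of $y$ has mean square at most $C\rho^{L-k}B$. Hence $\|y\|\le CB^{1/2}$.

Similarly, $\lambda_{L+1}=x'+y'$, with

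$$
x'=\nu+J\,\epsilon(\cdot-a_e)*x,\qquad \|x'\|\le2B,\qquad \|y'\|\le CB^{1/2}.
$$

Convolving $\xi_L$ or $\xi_{L+1}$ with a shifted or reflected copy of $W$ also gives root mean square at most $CB^{1/2}$.

Expand the mean drift bilinearly in $S_L$ and $S_{L+1}$. The term pairing $\xi_L$ with $\xi_{L+1}$ vanishes by orthogonality. Stationarity and the Cauchy–Schwarz inequality bound all other noise terms, even if the protocol correlates $x$ with the noise. The mean drift is therefore

$$
\int W(s+a_e-d_e)\,\mathbb E[x'(0)x(s)]\,ds+O(B^{3/2}). \tag{13}
$$

*Slow variation.* We use Wiener's majorant argument, as in [20]. Let $\Sigma$ be the spectral measure of $\mathcal S$, including the atom due to its mean. Because $\mathcal S\ge0$, for every $\omega_0$,

$$
\big|(e^{i\omega_0\cdot}\epsilon^{*L})*\mathcal S\big|\le x .
$$

Taking mean squares gives

$$
\int\big(1+\tau^2(\omega-\omega_0)^2\big)^{-L}\,\Sigma(d\omega)\le B^2 .
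$$

Every interval of length $1/(\tau\sqrt L)$ thus has $\Sigma$-mass at most $3B^2$. Summing over such intervals, and using $(1+n^2/L)^L\ge(1+n^2/2)^2$, we obtain

$$
\int\frac{\omega^2\,\Sigma(d\omega)}{(1+\tau^2\omega^2)^L}
\le\frac{CB^2}{L}\sum_{n\ge0}\frac{(n+1)^2}{(1+n^2/2)^2}\le\frac{CB^2}{L}.
$$

It follows that $\mathbb E(x(t)-x(0))^2\le CB^2t^2/L$, and hence

$$
\mathbb E[x(0)x(t)]=B^2\big(1+O(t^2/L)\big).
$$

Substituting into (13), the mean drift equals

$$
\big(\nu\,\mathbb Ex+JB^2\big)\int W+O\Big(\frac{JB^2}{L}+\frac{B^2}{\sqrt\nu}\Big).
$$

Under the hypothesis of the theorem, the first term is larger in absolute value than the error. ∎

## References

1. A. Jackson, J. Mavoori and E. E. Fetz, Long-term motor cortex plasticity induced by an electronic neural implant, *Nature* **444** (2006).
2. G. Lajoie, N. I. Krouchev, J. F. Kalaska, A. L. Fairhall and E. E. Fetz, Correlation-based model of artificially induced plasticity in motor cortex by a bidirectional brain-computer interface, *PLoS Comput. Biol.* **13** (2017); arXiv:1609.00762.
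3. R. P. N. Rao, Towards neural co-processors for the brain: combining decoding and encoding in brain-computer interfaces, arXiv:1811.11876.
4. L. Shupe and E. E. Fetz, An integrate-and-fire spiking neural network model simulating artificially induced cortical plasticity, *eNeuro* **8** (2021).
5. J. A. Kromer and P. A. Tass, Synaptic reshaping of plastic neuronal networks by periodic multichannel stimulation with single-pulse and burst stimuli, *PLoS Comput. Biol.* **18** (2022).
6. F. Borra, S. Cocco and R. Monasson, Task learning through stimulation-induced plasticity in neural networks, arXiv:2412.01683.
7. W. Gerstner, R. Kempter, J. L. van Hemmen and H. Wagner, A neuronal learning rule for sub-millisecond temporal coding, *Nature* **383** (1996).
8. W. Senn, M. Schneider and B. Ruf, Activity-dependent development of axonal and dendritic delays, or, why synaptic transmission should be unreliable, *Neural Comput.* **14** (2002).
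9. E. M. Izhikevich, Polychronization: computation with spikes, *Neural Comput.* **18** (2006).
10. R. R. Kerr, A. N. Burkitt, D. A. Thomas, M. Gilson and D. B. Grayden, Delay selection by spike-timing-dependent plasticity in recurrent networks of spiking neurons receiving oscillatory inputs, *PLoS Comput. Biol.* **9** (2013).
11. R. Kempter, W. Gerstner and J. L. van Hemmen, Hebbian learning and spiking neurons, *Phys. Rev. E* **59** (1999).
12. M. Gilson, A. Burkitt and J. L. van Hemmen, STDP in recurrent neuronal networks, *Front. Comput. Neurosci.* **4** (2010).
13. P. Robert and G. Vignoud, Averaging principles for Markovian models of plasticity, arXiv:2010.08790.
14. G. K. Ocker, A. Litwin-Kumar and B. Doiron, Self-organization of microcircuits in networks of spiking neurons with plastic synapses, *PLoS Comput. Biol.* **11** (2015).
15. N. Ravid Tannenbaum and Y. Burak, Shaping neural circuits by high order synaptic interactions, *PLoS Comput. Biol.* **12** (2016).
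16. S. Mallat and W. L. Hwang, Singularity detection and processing with wavelets, *IEEE Trans. Inform. Theory* **38** (1992).
17. B. Gutkin and U. Smilansky, Can one hear the shape of a graph?, *J. Phys. A* **34** (2001).
18. Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, An explicit formula for the Skorokhod map on $[0,a]$, *Ann. Probab.* **35** (2007).
19. S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.* **23** (1995).
20. H. S. Shapiro, Majorant problems for Fourier coefficients, *Quart. J. Math. Oxford* **26** (1975).
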